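# A Chi-Square Bound for Rare Events at Almost All Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the empirical distribution $V^n$ of $n$ independent trials from a positive distribution $p$ on $m+1$ outcomes be conditioned to lie in a fixed closed convex set $\Lambda$. Assume that $\Lambda$ has interior points or, more generally, contains a positive distribution and has a rational affine hull. Let $\nu^*$ minimize the relative entropy $I(\nu,p)$ over $\Lambda$. We show that, outside a set of sample sizes of density zero, $2nI(V^n,\nu^*)$ is asymptotically no larger in distribution than a chi-square variable with $k$ degrees of freedom. The number $k$ is determined by the geometry of $\Lambda$ at $\nu^*$, and is at most $m-1$ when $p\notin\Lambda$. Polytopes attain the bound, and with four outcomes the exceptional sample sizes can actually occur.

---

Information about an experiment often arrives as a constraint on the observed frequencies. Relative entropy minimization combines such a constraint with a prior distribution to produce a single estimate. Brown and Smith [1986] supported this procedure with a weak law: given a convex constraint, the frequencies approach the estimate in probability. Anyone who uses the estimate also needs to know how far from it the frequencies may be. For linear equality constraints, Jaynes [1982] answered this question with a chi-square law. For a general convex constraint there need be no limit law, because the answer depends both on the shape of the boundary and on how the lattice of possible frequencies meets it.

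We prove that, for a fixed convex constraint with a rational affine hull, Jaynes' law survives as a sharp inequality at all sample sizes outside a set of density zero. No smoothness of the boundary is required. We also show that the exceptional set cannot be removed in general, and we give a tail bound with the chi-square exponent that holds at every sample size. The chi-square inequality is first proved for the mean of a finite-dimensional statistic on an arbitrary sample space, under a dominating point condition.

## 1. Relative Entropy Minimization and Conditional Limit Laws

Let $S$ be the set of strictly positive distributions on the outcomes $0,1,\dots,m$. We identify a distribution with its last $m$ coordinates. Fix $p\in S$, and let $V^n$ be the empirical distribution of $n$ independent trials from $p$.

Let $\Lambda$ be a convex set of distributions that meets $S$ and is closed either in $S$ or in the full simplex. The relative entropy $I(\nu,p)=\sum_{i=0}^m\nu_i\ln(\nu_i/p_i)$ has a unique minimizer $\nu^*$ over $\Lambda$, and $\nu^*\in S$. Put $\theta_i=\ln(\nu_i^*/p_i)-\ln(\nu_0^*/p_0)$ for $1\le i\le m$. The first order condition for a minimum is

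$$\langle\theta,\nu-\nu^*\rangle\ge0\qquad\text{for all }\nu\in\Lambda .\tag{1}$$

We assume that $\Lambda$ has a *rational affine hull*, that is, one defined by linear equations with rational coefficients. This is automatic when $\Lambda$ has interior points. Some such assumption is needed even for the weak law, as is shown by a segment whose only rational point differs from $\nu^*$. If $\Lambda\subseteq S$ has any rational point, the assumption can be met by intersecting $\Lambda$ with the affine hull of its rational points. This may move $\nu^*$, but it does not change the events $\{V^n\in\Lambda\}$.

The degrees of freedom are defined by

$$W=\{w:\ \text{for some } c,\ |\langle w,\nu-\nu^*\rangle|\le c\,\langle\theta,\nu-\nu^*\rangle\text{ on }\Lambda\},\qquad r=\dim W,\qquad k=m-r.\tag{2}$$

Since $\theta\in W$, we have $k\le m-1$ whenever $p\notin\Lambda$. If $\Lambda$ has only one supporting hyperplane at $\nu^*$, then $r\le1$. If $\Lambda$ is a polytope, $k$ is the dimension of the face on which (1) is an equality (Lemma 6).

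Conditional limit laws have been obtained by Vasicek [1980], Van Campenhout and Cover [1981] and Csiszár [1984], and in Banach spaces by Meda [2003], among others. Oikonomou and Grünwald [2016] gave explicit finite sample bounds for linear constraints with tolerances. Dembo and Zeitouni [1996] treated growing blocks of trials. For convex constraints on finitely many moments they allowed blocks of length $o(n/\ln n)$, and of length $o(n)$ under further hypotheses. Dembo and Kuelbs [1998] continued this work in infinite dimensions. Kuelbs and Meda [2002] studied conditional deviations of size $t/n^\gamma$ for open convex sets, and we do not claim the scale $n^{-1/2}$ itself as new.

Second order information has required more structure. Jaynes [1982] assumed linear equalities. Ney [1983] estimated the probability of a general convex set up to powers of $n$. Iltis [1995] and Andriani and Baldi [1997] found exact asymptotics under regularity assumptions on the boundary. Balsubramani [2026, Proposition 4.6] described the lattice oscillation of $P(V^n\in\Lambda)$ when the boundary has positive curvature. We know of no earlier sharp bound on the conditional fluctuations for general convex sets, nor of an earlier example of the exceptional sample sizes.

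## 2. A Chi-Square Correspondence Property

Let the trials be independent with law $p$ on any measurable space. Let $X_j\in\mathbb R^d$ be the value of a fixed statistic at trial $j$, and suppose that $X_1$ is not almost surely confined to an affine hyperplane. Let $\Gamma$ be the group of vectors $w$ for which $\langle w,X_1\rangle$ is almost surely constant modulo $2\pi$. We condition on the event that the mean $\bar X_n$ lies in a convex Borel set $D$, under two assumptions.

**(A)** There is a $\theta$ such that $Ee^{\langle t,X_1\rangle}$ is finite for $t$ near $\theta$. Under the law $q$ with $dq/dp\propto e^{\langle\theta,X_1\rangle}$, the mean $a$ of $X_1$ satisfies $\langle\theta,x-a\rangle\ge0$ and $a+s(x-a)\in D$ for all $x\in D$ and $0<s\le1$.

**(B)** The affine hull of $D$ is $\mathbb R^d$ or an intersection of hyperplanes with normals in $\Gamma$. For some $n$, it contains $\bar X_n$ with positive probability.

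Assumption (A) says that $a$ is a dominating point in the sense of Ney [1983]. Its last clause holds if $a\in D$, or if $D$ is open and $a$ is in its closure. We call the sample sizes in (B) *admissible*. Multiples of an admissible $n$ are admissible, and every $n$ is admissible if $D$ has interior points.

Define $W$ and $r$ as in (2), with $D$ and $a$ in place of $\Lambda$ and $\nu^*$, and put $k=d-r$. Call $D$ *polyhedral at $a$* if near $a$ it coincides with an intersection of finitely many closed half-spaces. Let $P_n$ denote probability conditional on $\bar X_n\in D$, and set

$$Y_n=\sqrt n\,\Sigma^{-1/2}(\bar X_n-a),$$

where $\Sigma$ is the covariance matrix of $X_1$ under $q$.

In the lemmas we make an affine change of variables so that $a=0$ and $\Sigma$ is the identity. Let $Q$ be the law of independent trials from $q$. Write $U_n=X_1+\dots+X_n$, so that $Y_n=U_n/\sqrt n$. The usual change of measure gives

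$$dP_n=\frac{f_n(U_n)}{Z_n}\,dQ,\qquad f_n(x)=e^{-\langle\theta,x\rangle}1_{nD}(x),\qquad Z_n=E_Qf_n(U_n).\tag{3}$$

Let $M$ be the linear span of $D$, let $T=\bigcup_n nD$ be the convex cone generated by $D$, and let $\mathbb B$ be the closed unit ball. The positive constants $C$ and $c$ may change from line to line and do not depend on $n$.

The first lemma normalizes the convex sets

$$K_n=\{x\in nD:\ \langle\theta,x\rangle\le1,\ |x|\le\sqrt n\}.$$

**Lemma 1:** There are points $b_n$ and symmetric positive definite matrices $A_n$ preserving $M$ with the following properties.

(i) $b_n+A_n(\mathbb B\cap M)\subseteq K_n\subseteq CA_n\mathbb B$, $\ \|A_n\|\le\sqrt n$, and $\|A_n^{-1}\|\le C$.

(ii) $|A_nw|$ is bounded if $w\in W$, and tends to infinity otherwise.

(iii) For $s\ge1$, every subset of $sA_n\mathbb B$ is covered by at most $Cs^d\det A_n$ unit balls centered in that subset.

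(iv) If $s\ge1$, $x\in nD$, $\langle\theta,x\rangle\le s$ and $|x|\le s\sqrt n$, then $x\in CsA_n\mathbb B$.

**Proof:** The sets $K_n$ increase with $n$, have affine hull $M$, and have $0$ in their closure. By the theorem of John [1948], a convex body of dimension at most $d$ contains an ellipsoid whose concentric $d$-fold dilate contains the body. Halving this ellipsoid, we obtain $b_n$ and $A_n$ on $M$ with

$$b_n+A_n(\mathbb B\cap M)\subseteq K_n\subseteq b_n+2dA_n(\mathbb B\cap M).$$

Let $A_n$ be the identity on $M^\perp$. For $w\in M$, the oscillation of $\langle w,\cdot\rangle$ on $K_n$ lies between $2|A_nw|$ and $4d|A_nw|$. Since $K_1\subseteq K_n\subseteq\sqrt n\,\mathbb B$, (i) follows.

The oscillation on $K_n$ increases to the oscillation on $\{x\in T:\langle\theta,x\rangle\le1\}$. By homogeneity the latter is finite exactly when $w\in W$. Since $M^\perp\subseteq W$, this gives (ii).

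For (iii), take a maximal $1$-separated subset. The balls of radius $1/2$ around its points are disjoint and lie in $CsA_n\mathbb B$, so a comparison of volumes gives the bound. In (iv), $x/s\in K_n$. ■

Put $\kappa_n=n^{-d/2}\det A_n$ and $\psi_n(t)=\min(t^2,t\sqrt n)$. Let $\varphi$ be the characteristic function of $X_1$ under $q$, so that $\Gamma=\{w:|\varphi(w)|=1\}$. Fix $\delta>0$ with $|\varphi(t)|\le e^{-|t|^2/4}$ for $|t|\le2\delta$. This inequality shows that $\Gamma$ is discrete, and that the balls of radius $\delta$ around its points are disjoint.

**Lemma 2:** For all $n$, all $x$, and all $t\ge0$,

$$Q(|U_n-x|\le1)\le Cn^{-d/2}e^{-c\psi_n(|x|/\sqrt n)},\tag{4}$$

$$E_Q[f_n(U_n);\,|Y_n|\ge t]\le C\kappa_ne^{-c\psi_n(t)},\qquad E_Q[f_n(U_n);\,|A_n^{-1}U_n|\ge t]\le C\kappa_ne^{-ct}.\tag{5}$$

**Proof:** We begin with the concentration estimate of Esseen [1968]. Choose a Schwartz function $g\ge1_{\mathbb B}$ whose Fourier transform is supported in $\delta\mathbb B$. Then

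$$Q(|U_n-x|\le1)\le E_Q\,g(U_n-x)\le C\int_{\delta\mathbb B}|\varphi|^n\le Cn^{-d/2}.$$

This proves (4) for $|x|\le2$. The case $n=1$ follows from the exponential moment of $X_1$.

Otherwise, split $U_n$ into two independent sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If $|U_n-x|\le1$, one of the two has norm at least $|x|/4$. By Bernstein's inequality this has probability at most $Ce^{-c\psi_n(|x|/\sqrt n)}$. Given that sum, the concentration estimate applies to the other one. This proves (4).

For integers $i,j\ge0$, let

$$R_{ij}=\{x\in nD:\ i\le\langle\theta,x\rangle<i+1,\ \ j\le|x|/\sqrt n<j+1\}.$$

These sets partition $nD$, and $R_{ij}\subseteq C(i+j+1)A_n\mathbb B$. By Lemma 1(iii) and (4),

$$E_Q[f_n(U_n);\,U_n\in R_{ij}]\le C\kappa_n(i+j+1)^de^{-i-c\psi_n(j)}.$$

Since $\psi_n(j)\ge j$, summing over the relevant pairs $(i,j)$ gives (5). ■

We next describe the part of the lattice that remains visible after normalization. Choose a basis $w_1,\dots,w_r$ of $W$ whose first $h$ vectors generate the discrete group $\Gamma\cap W$. Define

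$$\Pi x=(\langle w_1,x\rangle,\dots,\langle w_r,x\rangle),$$

and let $\Pi_0x$ consist of the first $h$ coordinates. Fix $x_*$ in the support of $X_1$ and put $\alpha=\Pi_0x_*$. Almost surely, $\Pi_0U_n\in n\alpha+2\pi\mathbb Z^h$. Lebesgue measure on a space of dimension zero will mean the unit mass.

Call an increasing sequence of admissible sample sizes *regular* if the following hold along it.

1. $A_n/\sqrt n\to A$ and $A_nw_i\to w_i'$ for each $i$.
2. There are $u_n\in n\alpha+2\pi\mathbb Z^h$ converging to some $u$.
3. For each $\ell\in\mathbb Z^h$, put $H_{n,\ell}=\{z:\Pi_0A_nz=u_n+2\pi\ell\}$. The convex sets $L_{n,\ell}=H_{n,\ell}\cap A_n^{-1}(nD)$ converge to a closed convex set $L_\ell$, possibly empty.

The convergence in item 3 means that every point of $L_\ell$ is a limit of points $z_n\in L_{n,\ell}$, and that every cluster point of any sequence $z_n\in L_{n,\ell}$ lies in $L_\ell$. Every sequence of subsets of $\mathbb R^d$ has a subsequence that converges in this sense (Rockafellar and Wets [1998, Theorem 4.18]). By Lemma 1 and a diagonal argument, every increasing sequence of admissible sample sizes has a regular subsequence.

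Along a regular sequence, write $\Pi'=\lim\Pi A_n$, $\ \Pi_0'=\lim\Pi_0A_n$ and $\theta'=\lim A_n\theta$. Since $\|A_n^{-1}\|\le C$, the map $\Pi'$ has rank $r$. The set $L_\ell$ lies in the *layer* $H_\ell=\{z:\Pi_0'z=u+2\pi\ell\}$. Let $\sigma_\ell$ be Lebesgue measure on $H_\ell$.

The next lemma is a local limit theorem with a different scale in each direction. Its proof adapts the Fourier method of Stone [1967].

**Lemma 3:** Let $\mu_n$ be $(2\pi)^{d/2}\kappa_n^{-1}$ times the law of $A_n^{-1}U_n$ under $Q$. Along a regular sequence, $\mu_n$ converges vaguely to a positive multiple $\mu$ of $e^{-|Az|^2/2}\sum_\ell\sigma_\ell(dz)$.

**Proof:** Let $g$ be a Schwartz function whose transform $\hat g(v)=\int g(z)e^{-i\langle v,z\rangle}dz$ has compact support. Fourier inversion gives

$$\int g\,d\mu_n=\Big(\frac n{2\pi}\Big)^{d/2}\int\hat g(A_nt)\,\varphi(t)^n\,dt.$$

The integrand is supported in a fixed ball. On that ball, $|\varphi|$ is bounded away from $1$ at distance $\delta$ or more from $\Gamma$, so this region contributes an exponentially small amount.

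For $w\in\Gamma$ we have $\varphi(w+t)=e^{i\langle w,x_*\rangle}\varphi(t)$. The $\delta$-ball around $w$ therefore contributes

$$(2\pi)^{-d/2}e^{in\langle w,x_*\rangle}\int_{|v|\le\delta\sqrt n}\hat g\big(A_nw+A_nv/\sqrt n\big)\,\varphi(v/\sqrt n)^n\,dv.$$

The integrand is dominated by $Ce^{-|v|^2/4}$. If $w\notin W$, the contribution tends to zero by Lemma 1(ii). If $w=\sum_{j\le h}\ell_jw_j$, it tends to

$$(2\pi)^{-d/2}e^{i\langle\ell,u\rangle}\int\hat g\Big(\sum_j\ell_jw_j'+Av\Big)e^{-|v|^2/2}dv=\int g(z)\,e^{i\langle\ell,\,u-\Pi_0'z\rangle}e^{-|Az|^2/2}\,dz.$$

Outside a fixed finite set of $w$, the contributions and hence their limits vanish. Summing over $\ell\in\mathbb Z^h$ by Poisson's formula gives $\int g\,d\mu_n\to\int g\,d\mu$.

By (4) and Lemma 1(iii), $\mu_n(z+\mathbb B)\le C$ for all $n$ and $z$. The same bound holds for $\mu$. Every continuous function with compact support can be approximated, in the norm $\sup_z(1+|z|)^{d+1}|g(z)|$, by functions $g$ of the above kind. Vague convergence follows. ■

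**Lemma 4:** We have $Z_n\ge c\kappa_n$ for all large admissible $n$. Along a regular sequence, the law of $A_n^{-1}U_n$ under $P_n$ converges weakly to the probability measure

$$\lambda(dz)\ \propto\ e^{-\langle\theta',z\rangle-|Az|^2/2}\sum_\ell1_{L_\ell}(z)\,\sigma_\ell(dz).\tag{6}$$

Consequently $Y_n$ converges in law to $Az$, where $z$ has law $\lambda$.

**Proof:** Work along a regular sequence. Suppose that $z_n\in\bigcup_jH_{n,j}$ and $z_n\to z\in H_\ell$. Then $z_n\in H_{n,\ell}$ for large $n$. If $z\notin L_\ell$, then eventually $z_n\notin L_{n,\ell}$.

If $z$ is interior to $L_\ell$ relative to $H_\ell$, choose a simplex of dimension $d-h$ with vertices in $L_\ell$ that has $z$ in its relative interior. Approximate the vertices by points of $L_{n,\ell}$. The barycentric coordinates of $z_n$ converge to those of $z$, so eventually $z_n\in L_{n,\ell}$.

The boundary of $L_\ell$ in $H_\ell$ is $\sigma_\ell$-null. Thus $f_n(A_nz_n)\to e^{-\langle\theta',z\rangle}1_{L_\ell}(z)$ for $\mu$-almost every $z$ and every such sequence $z_n$. Since $0\le f_n\le1$, Lemma 3 and the extended continuous mapping theorem show that $f_n(A_nz)\mu_n(dz)$ converges vaguely to a positive multiple of the right side of (6). By (5) the convergence is weak. It remains to show that the limit is not zero.

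By (B), $M^\perp$ is spanned by integer combinations of $w_1,\dots,w_h$. Hence $\Pi_0M$ is a rational subspace of $\mathbb R^h$. It follows that every point of $M$ is within a fixed distance $R_0$ of the group $G=\{x\in M:\Pi_0x\in2\pi\mathbb Z^h\}$. Since $n$ is admissible, there is an $s_n\in M$ with $\Pi_0s_n\in n\alpha+2\pi\mathbb Z^h$.

Choose $R$ so that $RK_1$ contains a closed ball of $M$ of radius $R_0$. Then there is a point $x_n\in(b_n/2+RK_1)\cap(s_n+G)$. For $n\ge2R$, both $K_n/2$ and $RK_1$ lie in $(n/2)D$. By convexity,

$$x_n+\tfrac12A_n(\mathbb B\cap M)\subseteq nD.$$

The points $z_n=A_n^{-1}x_n$ are bounded. Along a subsequence they lie in $H_{n,\ell}$ for a fixed $\ell$ and converge to some $z\in H_\ell$. The set $H_{n,\ell}$ meets $M$, and so is contained in $M$, because $M^\perp$ lies in the span of $w_1,\dots,w_h$. Therefore $L_{n,\ell}\supseteq H_{n,\ell}\cap(z_n+\frac12\mathbb B)$. Thus $L_\ell$ contains a neighborhood of $z$ in $H_\ell$, and the limit is not zero.

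We have shown that $Z_n/\kappa_n$ has a positive limit along every regular sequence. This gives the lower bound on $Z_n$. ■

Let $\mathcal T_k$ be the set of mixtures, over $\tau\in[0,\infty]$, of the law of $\chi^2_k$ conditioned on $\chi_k^2\le\tau$. For $\tau=0$ or $k=0$ this law is the unit mass at $0$. The set $\mathcal T_k$ is weakly compact, and each of its members is stochastically no larger than $\chi_k^2$.

Let $\Omega$ be the closure of the multiples of $\alpha$ in the torus $\mathbb R^h/2\pi\mathbb Z^h$. The *phase* of a regular sequence is the class of $u$ in $\Omega$.

**Lemma 5:** There is a Haar-null set $\mathcal N\subseteq\Omega$ such that, for every regular sequence with phase outside $\mathcal N$, the law of $|Az|^2$ under $\lambda$ belongs to $\mathcal T_k$. If $r\le1$, $k=0$, or $\Omega$ is finite, we may take $\mathcal N$ empty.

**Proof:** If $k=0$, then $A_n$ is bounded and $A=0$, and there is nothing to prove. Assume $k\ge1$.

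Call the $k$-dimensional affine spaces $\{z:\Pi'z=y\}$ *fibers*, and call their nonempty intersections with the sets $L_\ell$ *sections*. Since $\theta\in W$, the function $\langle\theta',z\rangle$ is constant on each fiber. So $\lambda$ is a mixture of laws with density proportional to $e^{-|Az|^2/2}$ on a section. For each $\ell$, the mixing measure is absolutely continuous in the last $r-h$ coordinates of $y$.

Call a section *anchored* if it contains a point $z_0$ with $Az_0=0$. On an anchored section use polar coordinates $z=z_0+sv$. By convexity, for each direction $v$ the radius $s$ ranges over an interval starting at $0$. Its density there is proportional to $s^{k-1}e^{-s^2|Av|^2/2}$. Given $v$, the variable $|Az|^2=s^2|Av|^2$ is therefore either zero or a $\chi_k^2$ variable truncated from above. It suffices to show that almost every section is anchored.

Let $z\in L_\ell$ and $y=\Pi'z$. Choose $z_n\in L_{n,\ell}$ with $z_n\to z$. Then the points $y_n=\Pi A_nz_n$ lie in $\Pi T$ and converge to $y$. We claim that the section through $z$ is anchored if

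$$y_n=\Pi x_n\ \text{ for a bounded sequence } x_n\in nD\ \ (n\text{ large}).\tag{7}$$

Indeed, the points $A_n^{-1}x_n$ are then bounded and belong to $L_{n,\ell}$. Any cluster point $z_0$ lies in $L_\ell$, and satisfies $\Pi'z_0=y$ and $Az_0=\lim x_n/\sqrt n=0$.

If $r\le1$, every $y_n$ is a bounded positive multiple of one of at most three fixed points of $\Pi T$. Taking the same multiple of a fixed preimage in $T$ gives (7).

In general, let $\tilde\Omega$ be the preimage of $\Omega$ in $\mathbb R^h$, and put $E=\tilde\Omega\times\mathbb R^{r-h}$. This is a closed subgroup of $\mathbb R^r$. It has countably many components, each of which is an affine subspace and is open in $E$. Let $\partial$ be the boundary of $\Pi T\cap E$ relative to $E$. On each component, $\partial$ is the boundary of a convex set, so $\partial$ is Haar-null in $E$.

By Fubini's theorem, for almost every $v\in\tilde\Omega$ the set $\{v':(v,v')\in\partial\}$ is Lebesgue-null in $\mathbb R^{r-h}$. Let $\mathcal N$ be the image in $\Omega$ of the remaining points $v$. It is Haar-null, and so it is empty when $\Omega$ is finite.

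If the phase is outside $\mathcal N$, then $y=\Pi'z\notin\partial$ for $\lambda$-almost every $z$. Since $y_n\in\Pi T\cap E$, such a $y$ is interior to $\Pi T\cap E$ relative to $E$. Hence some neighborhood of $y$ in $E$ is contained in the convex hull of finitely many points $\Pi t_i$ with $t_i\in T$. For large $n$, we can write $y_n=\Pi x_n$ with $x_n$ in the convex hull of the $t_i$. That hull lies in $nD$ for large $n$, which gives (7). ■

**Lemma 6:** Suppose that $D$ is polyhedral at $0$, and let $F=\{x\in T:\langle\theta,x\rangle=0\}$. Then $F$ spans $W^\perp$. Under $P_n$, the vector $Y_n$ converges in law to a standard normal vector of $W^\perp$ conditioned to lie in $F$. In particular, $|Y_n|^2$ converges in law to $\chi_k^2$.

**Proof:** The cone $T$ has finitely many generators, and those orthogonal to $\theta$ generate $F$. A vector belongs to $W$ exactly when it is orthogonal to the latter, so $W=F^\perp$. Moreover, each $x\in T$ can be written as $x'+x''$ with $x'\in F$, $x''\in T$ and $|x''|\le C\langle\theta,x\rangle$. Points of $T$ of norm $O(\sqrt n)$ belong to $nD$ for large $n$.

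Take a regular sequence, a point $z\in L_\ell$, and points $z_n\in L_{n,\ell}$ converging to $z$. Decompose $A_nz_n=x_n'+x_n''$ as above. Since $A_n\theta$ is bounded, so is $x_n''$. Hence $Az=\lim x_n'/\sqrt n\in F$.

Conversely, let $v\in F$. For large $n$, the point $A_n^{-1}(x_n''+\sqrt n\,v)$ lies in $L_{n,\ell}$. These points are bounded, because a fixed small multiple of $\sqrt n\,v$ lies in $K_n$. Any cluster point lies in the section through $z$ and is mapped to $v$ by $A$.

Thus $A$ maps every section onto $F$. Fibers and $F$ both have dimension $k$, so $A$ is an affine bijection from the fiber of each section onto $W^\perp$. The law of $Az$ on every section is therefore the stated one, whatever the regular sequence. Conditioning a standard normal vector on a cone does not change the law of its norm. ■

From now on, $n$ ranges over the sample sizes for which the conditioning event has positive probability. By Lemma 4 these include all large admissible $n$, and $Z_n\ge c\kappa_n$ for all of them.

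**Theorem 1 (Chi-Square Bound for Means):** Assume (A) and (B).

(a) For all $n$ and $t\ge0$, $\ P_n(|Y_n|\ge t)\le Ce^{-c\min(t^2,\,t\sqrt n)}$.

(b) There is a set $J$ of integers of density zero such that every limit law of $|Y_n|^2$ along $n\notin J$ belongs to $\mathcal T_k$. In particular, for every $t>0$,

$$\limsup_{n\to\infty,\ n\notin J}P_n(|Y_n|^2\ge t)\le P(\chi^2_k\ge t).$$

(c) We may take $J$ empty if $r\le1$, if $k=0$, or if $\langle w,X_1-a\rangle\in2\pi\mathbb Q$ almost surely for each $w\in\Gamma\cap W$. The last condition holds in particular when $\Gamma=\{0\}$.

(d) If $D$ is polyhedral at $a$, then $|Y_n|^2$ converges in law to $\chi^2_k$, with no exceptional set.

**Proof:** Part (a) follows from (3), (5) and Lemma 4. Part (d) is contained in Lemma 6.

For (b), fix a metric for weak convergence. Let $J_i$ be the set of $n$ for which the law of $|Y_n|^2$ is at distance more than $1/i$ from $\mathcal T_k$. Every cluster point in $\Omega$ of the sequence $(n\alpha)_{n\in J_i}$ is the phase of a regular subsequence of $J_i$. By Lemmas 4 and 5, it belongs to $\mathcal N$.

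The cluster points thus form a compact Haar-null set. This set has closed neighborhoods of arbitrarily small measure, and each of them contains $n\alpha$ for all but finitely many $n\in J_i$. The sequence $n\alpha$ is equidistributed in $\Omega$ by Weyl's theorem. Hence $J_i$ has density zero.

Choose $n_1<n_2<\cdots$ so that $|J_i\cap[1,N]|\le N/i$ for all $N\ge n_i$. Put $J=\bigcup_i\big(J_i\cap[n_i,\infty)\big)$. Since the sets $J_i$ increase, $J$ has density zero. Outside $J$, the distance to $\mathcal T_k$ tends to zero. The inequality follows from the portmanteau theorem.

The last condition in (c) makes $\Omega$ finite. So in all three cases $\mathcal N$ is empty and each $J_i$ is finite. ■

We now return to the empirical distribution.

**Theorem 2 (Chi-Square Bound):** Let $p\in S$. Let $\Lambda$ be a convex set of distributions that meets $S$, is closed in $S$ or in the full simplex, and has a rational affine hull. Let $\nu^*$ minimize $I(\nu,p)$ over $\Lambda$, define $r$ and $k$ by (2), and put $G_n=2nI(V^n,\nu^*)$.

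(a) There is a constant $C$, depending only on $p$ and $\Lambda$, such that for all $n$ and $t\ge0$,

$$P(G_n\ge t\mid V^n\in\Lambda)\le C(1+t)^{3m/2}e^{-t/2}.$$

(b) There is a set $J$ of density zero such that every conditional limit law of $G_n$ along $n\notin J$ belongs to $\mathcal T_k$. In particular, for every $t>0$,

$$\limsup_{n\to\infty,\ n\notin J}P(G_n\ge t\mid V^n\in\Lambda)\le P(\chi_k^2\ge t).$$

(c) We may take $J$ empty if $\nu^*$ is rational, if $r\le1$, or if $m\le2$.

(d) If $\Lambda$ is polyhedral at $\nu^*$, the conditional law of $G_n$ converges to $\chi_k^2$, with no exceptional set. Thus the bound in (b) is attained.

**Proof:** Let $X_j\in\mathbb R^m$ be the vector of indicators of the outcomes $1,\dots,m$ at trial $j$, and let $D=\Lambda$. By (1), assumption (A) holds with $q=\nu^*$. Here $\Gamma=2\pi\mathbb Z^m$, and the rational affine hull contains a rational point of $S$, so (B) holds.

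In this case $|Y_n|^2=n\sum_{i=0}^m(V_i^n-\nu_i^*)^2/\nu_i^*$. Taylor's formula and Theorem 1(a) show that $G_n-|Y_n|^2\to0$ in conditional probability. Parts (b), (c) and (d) now follow from Theorem 1, since $m\le2$ forces $r\le1$ or $k=0$.

For (a), let $\nu$ be a possible value of $V^n$ and write $I=I(\nu,\nu^*)$. We claim that

$$Q(V^n=\nu)\le Cn^{-m/2}(1+nI)^{m/2}e^{-nI}.$$

If $\nu_i\ge\nu_i^*/2$ for every $i$, this follows from Stirling's formula. Otherwise $I\ge c$, and it follows from the standard bound $Q(V^n=\nu)\le e^{-nI}$.

Let $x$ be the value of $U_n$ that corresponds to $\nu\in\Lambda$. These points $x$ lie in a translate of a fixed lattice, and $|x|^2/n\le CnI$ by Pinsker's inequality. By Lemma 1(iii) and (iv), at most $C(i+j+1)^m\det A_n$ of them satisfy both $i\le\langle\theta,x\rangle<i+1$ and $j\le nI<j+1$. Using (3) and $Z_n\ge c\kappa_n$, we obtain

$$P_n(G_n\ge t)\le C\sum_{i\ge0}\ \sum_{j\ge\lfloor t/2\rfloor}(i+j+1)^m(j+2)^{m/2}e^{-i-j}\le C(1+t)^{3m/2}e^{-t/2}.\qquad■$$

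The Cauchy–Schwarz inequality gives $n(V_i^n-\nu_i^*)^2\le\nu_i^*(1-\nu_i^*)|Y_n|^2$. In the coordinate form used by Brown and Smith [1986], our result therefore reads

$$\limsup_{n\to\infty,\ n\notin J}P\Big(|V_i^n-\nu_i^*|\ge t\sqrt{\nu_i^*(1-\nu_i^*)/n}\ \text{ for some } i\ \Big|\ V^n\in\Lambda\Big)\le P(\chi_k^2\ge t^2).$$

Their weak law follows, with no exceptional set, from part (a) and Pinsker's inequality.

The same estimates control blocks of trials. The last step below is the blocking argument of Csiszár [1984].

**Corollary (Blocks of Trials):** Assume (A) and (B), and let $P_{n,l}$ be the conditional law of the first $l$ trials. For all $n$ and $1\le l\le n/2$,

$$I(P_{n,l},q^{\otimes l})\le C\,l/n.$$

**Proof:** First take $l=\lfloor n/2\rfloor$. By (3), the density of $P_{n,l}$ with respect to $q^{\otimes l}$ is $g_n(U_l)/Z_n$, where $g_n(x)=E_Qf_n(x+U_{n-l})$. Cover each $R_{ij}$ as in Lemma 2 and apply (4) to $U_{n-l}$. This gives

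$$g_n(x)\le C\kappa_n\sum_{i,j}(i+j+1)^de^{-i-c(j-|x|/\sqrt n)_+}\le C\kappa_n(1+|x|/\sqrt n)^{d+1}.$$

Since $Z_n\ge c\kappa_n$, the density has a bounded second moment under $Q$. By Jensen's inequality the relative entropy is bounded.

For general $l$, the first $\lfloor n/2\rfloor$ trials contain at least $cn/l$ disjoint blocks with law $P_{n,l}$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint blocks. ■

## 3. Exceptional Sample Sizes

The set $J$ in Theorem 2 cannot be omitted. By part (c), four outcomes is the smallest number for which it can be needed.

**Theorem 3 (Exceptional Sample Sizes):** For $m=3$ there is a convex set $\Lambda$, closed in $S$ and with interior points, that has the following property. For every $t>0$ and $\varepsilon>0$ there is a $p\in S\setminus\Lambda$ such that

$$P(G_n\ge t\mid V^n\in\Lambda)>1-\varepsilon\qquad\text{for infinitely many }n.$$

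**Proof:** For $\beta\in(0,\frac12)$, write $\delta_n=\lceil n\beta\rceil-n\beta$. Given positive integers $s$ and $n_0$, consider the set of $\beta$ for which some $n\ge n_0$ satisfies

$$n\equiv2\pmod4,\qquad\frac1{8s\sqrt n}<\delta_n<\frac1{4s\sqrt n}.\tag{8}$$

This set is open and dense. By Baire's theorem we may fix $\beta$ so that, for every $s$, (8) holds for infinitely many $n$.

Put $\nu^*=(\frac12-\beta,\beta,\frac14,\frac14)$. Let $\Lambda$ consist of those $\nu\in S$ for which $x=\nu-\nu^*$ satisfies

$$x_1\ge0,\qquad x_2\ge0,\qquad x_3\ge0,\qquad x_2^2\le x_1x_3.\tag{9}$$

These inequalities define a closed convex cone with interior points. For $R\ge1$, let $p$ be proportional to $(\nu_0^*,\,e^{-R}\nu_1^*,\,e^{-1}\nu_2^*,\,\nu_3^*)$. On $\Lambda$ we have

$$I(\nu,p)=I(\nu^*,p)+I(\nu,\nu^*)+Rx_1+x_2,$$

so $\nu^*$ is the minimizer. In particular $p\notin\Lambda$.

Fix $s$ with $4s^2\ge t$, and let $n$ be large and satisfy (8). Now write $x=n(V^n-\nu^*)$. On the event $V^n\in\Lambda$, this vector satisfies (9), with

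$$x_1\in\{\delta_n,\delta_n+1,\dots\},\qquad x_2\in\{\tfrac12,\tfrac32,\dots\}.$$

By (3), the conditional law on this event is proportional to $e^{-Rx_1-x_2}\,dQ$, where $Q$ does not depend on $R$.

Every possible point with $x_1=\delta_n$, $x_2=\frac12$ and $2s\sqrt n\le x_3\le3s\sqrt n$ belongs to the event. By Stirling's formula, these points have total $Q$-probability at least $c_s/n$. Their total weight is therefore at least $c_s\,e^{-R\delta_n-1/2}/n$.

On the other hand, each value of $(x_1,x_2)$ has $Q$-probability at most $C/n$, by (4) in dimension two. The points of the event with $x_1>\delta_n$ thus have total weight at most $Ce^{-R}e^{-R\delta_n-1/2}/n$. Neither $c_s$ nor $C$ depends on $R$. Hence

$$P(x_1>\delta_n\mid V^n\in\Lambda)\le(C/c_s)\,e^{-R},$$

which is less than $\varepsilon$ for large $R$.

Finally, when $x_1=\delta_n$, (8) and (9) force $x_3\ge1/(4\delta_n)>s\sqrt n$. Pinsker's inequality then gives $G_n\ge4x_3^2/n>4s^2\ge t$. ■

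The correspondence between minimum relative entropy and observed frequencies can thus be made quantitative. At almost all large sample sizes, the chi-square region that Jaynes [1982] derived for linear equalities has at least its nominal coverage, asymptotically, for every constraint allowed in Theorem 2. It can fail only at sample sizes whose lattice of frequencies passes unusually close to a singular part of the boundary. The single trial limit of Van Campenhout and Cover [1981] also extends, under (A) and (B), to every block of length $o(n)$. Throughout, the prior, the constraint and the dimension are fixed, and we have not obtained a rate of convergence in the chi-square bound.
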